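\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Safe Flocking and Almost Sure Coverage of Rigidly Moving Domains for Second Order Vehicles with Bounded Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vehicles that monitor a moving region must spread over it, keep up with it and avoid one another, all with limited force. Chacon, Chen and Fetecau proved that a controller built from artificial potentials and alignment forces produces flocking, provided that the domain has constant velocity, the closed loop is smooth and the forces are not limited. We show that flocking can fail once their force is thresholded, and we extend the controller so that all three hypotheses are relaxed. The domain may have a piecewise $C^1$ boundary, and it may accelerate and rotate within explicit margins. If there is no imminent conflict at the start and the initial relative speeds fit within these margins, then any number of vehicles obey their speed and force limits, never collide, and flock with the domain. The main tool is a distributed safety filter that can only remove energy.

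A random search, triggered by local energy, then makes coverage global. Given enough room to manoeuvre, the vehicles almost surely approach the desired coverage configurations, for every spacing strictly between the safety radius and the largest feasible spacing. For semialgebraic domains, such as polygons, the largest spacing is allowed as well and the configuration converges. We obtain no practical bound on the search time. The results extend to fixed-wing aircraft when the domain moves fast enough.
\end{abstract}

\section{Introduction}

In surveillance, escort and search missions, a team of vehicles is asked to occupy a region that is itself in motion. The vehicles have to distribute themselves without assigned positions, and they have to stay apart although none of them can stop instantly. This paper is about guaranteeing both properties for one closed loop.

Coverage is often posed as the descent of a Voronoi functional \cite{cortes}; see \cite{keene} for a recent treatment of time-varying domains. Another approach combines artificial potentials \cite{leonard,olfati} with velocity alignment \cite{cucker}. Potentials have been used to keep a swarm inside a region that rotates and scales \cite{hou}, and assignment-free shape formation has been studied for velocity-controlled robots \cite{cai}. Descent methods generally lead to critical points, which need not be the configurations sought. Global convergence is known for pattern formation on grids \cite{coppola,rubenstein}.

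The work closest to ours is that of Chacon, Chen and Fetecau \cite{ccf}. Their goal is an \emph{$r$-subcover}: the vehicles are at least $r$ apart and lie at depth at least $r/2$ in the domain. Their main result \cite[Thm.~IV.2]{ccf} states that double integrators driven by potential and alignment forces flock with the domain. It assumes constant domain velocity, smooth dynamics and unlimited forces. Convergence to a subcover is proved only near an isolated one at which the control law is smooth \cite[Prop.~IV.4]{ccf}. Safety is obtained for small initial energy, or for one pair at a time by Hamilton-Jacobi reachability. Thresholded forces, accelerating domains and simultaneous conflicts are examined there by simulation, and some of the simulations contain collisions.

Safety alone can be guaranteed for many vehicles with bounded inputs by keeping a braking manoeuvre in reserve \cite{wang,chen,kim}. The resulting filters override the task controller, so its convergence proof no longer applies, and they may cause deadlock. Conditions under which a safety filter preserves passivity are studied in \cite{califano}.

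Our main result, Theorem~\ref{thm:main}, concerns an extension of the controller of \cite{ccf}. The domain has a piecewise $C^1$ boundary and moves rigidly. The initial state has no imminent conflict, in the sense of \eqref{eq:initial}, and the domain motion and initial relative speeds obey the margins \eqref{eq:margins}. We prove the following.
\begin{enumerate}
\item[(i)] All speed and force limits hold and no two vehicles collide. For a translating domain the margins do not depend on the number $N$ of vehicles.
\item[(ii)] With the deterministic version of the controller, every solution flocks with the domain.
\item[(iii)] With the randomized version, and a manoeuvring disc of radius at least $2N$ times the safety radius, the group almost surely flocks and approaches the set of $r_d$-subcovers. The spacing $r_d$ can be any number above the safety radius and below the largest feasible spacing $r_*$. For semialgebraic domains $r_d=r_*$ is allowed, and the group converges to a single subcover.
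\end{enumerate}
When the added features are switched off, the proof of (ii) gives back \cite[Thm.~IV.2]{ccf}. We know of no earlier result that gives (iii) together with (i). Some change to the controller is unavoidable: in Proposition~\ref{prop:counter}, for an open set of initial states, the thresholded law of \cite{ccf} does not flock and the unthresholded law does not cover.

Two mechanisms are involved. First, each vehicle protects the segment that it would travel while braking. Motion predictions of this kind appear in \cite{wang,isleyen}. We choose the constraints so that projecting onto them never adds energy, and so the Lyapunov argument of \cite{ccf} survives any number of simultaneous conflicts. Second, a vehicle occasionally replaces its coverage force by a random one, with a probability proportional to its local energy. The idea comes from randomized potential field planning \cite{barraquand}, random organization of particles \cite{corte} and trial-and-error learning \cite{young}. What has to be proved here is that the search can always get through the safety filter, that it can recruit vehicles that are already satisfied, and that it stops even when the packing has no slack.

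The guarantees have limits. Safety is cooperative, so every vehicle must run the filter. The search is blind, and our proof gives no useful dependence of its duration on $N$. The spacing $r_d$ is a parameter and is not learned online.

Section~\ref{sec:background} collects the tools we use. Section~\ref{sec:static} builds and analyses the controller for a static domain. Section~\ref{sec:moving} proves the main theorem for moving domains, and Section~\ref{sec:wing} applies it to fixed-wing aircraft. We close with open questions.

\section{Background: Discontinuous Feedback and Convergence Tools}
\label{sec:background}

Let $f$ be a locally bounded map between Euclidean spaces. A \emph{limit value} of $f$ at $z$ is a limit of $f(z^m)$ along some sequence $z^m\to z$. By a \emph{solution} of $\dot z=f(z)$ we mean a Krasovskii solution: a locally absolutely continuous curve such that, for almost every $t$, the vector $\dot z(t)$ lies in the convex hull of the limit values of $f$ at $z(t)$. This convex hull is compact and upper semicontinuous in $z$, so solutions exist and can be continued while they remain bounded \cite{aubin}. Classical and Filippov solutions are included, and we do not assume uniqueness.

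Two elementary facts are used repeatedly.
\begin{enumerate}
\item[(F1)] A convex condition satisfied by all limit values is satisfied by their convex hull, and hence along solutions.
\item[(F2)] If $\varphi\le\psi$ near $t$, with equality at $t$, and both functions are differentiable at $t$, then $\dot\varphi(t)=\dot\psi(t)$.
\end{enumerate}

We also need two published results.

\textit{\textbf{(\L ojasiewicz inequality \cite[Thm.~3.1]{bdl})} Let $V:\R^n\to[0,\infty)$ be continuous and semialgebraic, with $V(z_0)=0$. There are $C>0$ and $\vartheta\in[0,1)$ such that}
\begin{equation}\label{eq:loj}
V(z)^{\vartheta}\le C\|\zeta\|
\end{equation}
\textit{for all $z$ near $z_0$ with $V(z)>0$ and all Fr\'echet subgradients $\zeta$ of $V$ at $z$.}

If the sublevel sets of $V$ are compact, a finite covering of $\{V=0\}$ gives one $C$ and one $\vartheta\in[\frac12,1)$ for which \eqref{eq:loj} holds whenever $V(z)$ is small enough.

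\textit{\textbf{(Conditional Borel--Cantelli lemma \cite[Sec.~4.3]{durrett})} Let $(\mathcal F_k)$ be a filtration and $B_k\in\mathcal F_{k+1}$. Almost surely, infinitely many $B_k$ occur if and only if $\sum_k\mathbb P(B_k\mid\mathcal F_k)=\infty$.}

\section{Coverage of a Static Domain}
\label{sec:static}

\subsection{Problem formulation}

The vehicles $Q_1,\dots,Q_N$ move in the plane according to
\begin{equation}\label{eq:dyn}
\dot p_i=v_i,\qquad \dot v_i=u_i;\qquad \|v_i\|\le v_{max},\quad \|u_i\|\le u_{max}.
\end{equation}
A double index denotes a difference of vectors, as in $p_{ij}=p_i-p_j$. A vector without an index, such as $p\in\R^{2N}$, collects all vehicles. A motion is \emph{safe} if $\|p_{ij}\|>c_r$ for all $i\ne j$ and all times, where $c_r>0$ is the collision radius.

The domain $\Omega$ is nonempty and compact, and lies in the disc $\{\|x\|\le L_0\}$. We assume throughout that its boundary is \emph{piecewise $C^1$}: near each of its points, with finitely many exceptions, $\partial\Omega$ is an embedded $C^1$ curve. Compact semialgebraic sets have this property. Convexity and connectedness are not required.

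Let $b$ be the signed distance to $\partial\Omega$, negative inside $\Omega$. It is $1$-Lipschitz. For $x\notin\partial\Omega$, choose a nearest point $P(x)\in\partial\Omega$ and put $n(x)=(x-P(x))/b(x)$. On $\partial\Omega$ put $n=0$.

\begin{defn}[Subcovers and covers \cite{ccf}]
A configuration is an \textbf{$r$-subcover} of $\Omega$ if $\|p_{ij}\|\ge r$ for all $i\neq j$ and $b(p_i)\le -r/2$ for all $i$. It is an \textbf{$r$-cover} if, in addition, no $r$-subcover has more vehicles.
\end{defn}

By compactness there is a largest $r\ge0$ for which an $r$-subcover with $N$ vehicles exists. We call it $r_*$. We fix a desired spacing $r_d$ and a safety radius $\rho$ with
\[
c_r<\rho<r_d .
\]

\textbf{Global safe coverage:} \textit{Given $r_d\le r_*$, find a distributed policy that obeys the limits in \eqref{eq:dyn}, keeps the motion safe, and brings the vehicles to rest at an $r_d$-subcover, also when they start far from one.}

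\subsection{Coverage controller}

Fix gains $a_I,a_h,a>0$ and caps $\kappa_I,\kappa_h,\kappa_{al}>0$. The gain $a$ is called $a_v$ in \cite{ccf}. Let $f_{al}$ be continuous, with $0\le f_{al}(s)\le C_{al}e^{-s/l_{al}}$ for some $C_{al},l_{al}>0$. It may have compact support or vanish. Define
\[
G_I(s)=\int_0^{\max\{s,0\}}\min\{a_I\tau,\kappa_I\}\,d\tau,\qquad
G_h(s)=\int_0^{\max\{s,0\}}\min\{a_h\tau,\kappa_h\}\,d\tau .
\]
Both functions are convex, nondecreasing and $C^1$. The potentials are $V_I(x)=G_I(r_d-\|x\|)$ and $V_h(x)=G_h(b(x)+r_d/2)$, and we set
\[
V(p)=\sum_{i<j}V_I(p_{ij})+\sum_iV_h(p_i),\qquad \Phi(p,v)=\tfrac12\|v\|^2+V(p).
\]
The sublevel sets of $V$ are compact, and $V$ vanishes exactly at the $r_d$-subcovers.

Let $\sat_c$ denote the projection onto the disc of radius $c$ about the origin. The coverage force is
\begin{equation}\label{eq:F}
F_i=\sum_{j\ne i}G_I'(r_d-\|p_{ij}\|)\frac{p_{ij}}{\|p_{ij}\|}
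-G_h'\Bigl(b(p_i)+\frac{r_d}2\Bigr)n(p_i)
-\sum_{j\ne i}f_{al}(\|p_{ij}\|)\sat_{\kappa_{al}}(v_{ij}),
\end{equation}
where $0/\|0\|=0$. With infinite caps, $u_i=F_i-av_i$ is the controller with alignment of \cite{ccf}, written in the frame of the domain. We call it the \emph{nominal law}. The next example shows why it has to be modified.

\begin{prop}\label{prop:counter}
Let $N=1$, $r_d=5$, $a_h=2$, $a=0.2$, $u_{max}=3$ and
\[
\Omega=\bigl([-5,0]\times[-\tfrac52,\tfrac52]\bigr)\cup\bigl([0,20]\times[-\tfrac12,\tfrac12]\bigr),
\]
so that $(-\frac52,0)$ is an $r_d$-subcover. Let $U$ be the nominal law. There is a nonempty open set of initial states from which the velocity does not tend to zero under $u=\sat_{u_{max}}(U)$, and the vehicle stays away from all $r_d$-subcovers under $u=U$.
\end{prop}

\begin{proof}
Write $p=(x,y)$ and $H=\dot y^2/2+3|y|$. Take
\[
|x(0)-10|<1,\qquad |\dot x(0)|<\tfrac1{15},\qquad 2<H(0)<3 .
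\]
Consider the region where $|x-10|<2$, $|\dot x|<1$ and $1<H<4$. There $|y|<4/3$, $|\dot y|<3$ and $b=|y|-\frac12$, and the line $y=0$ is crossed transversally. Off this line,
\[
U=\bigl(-0.2\dot x,\ -(4+2|y|)\sgn y-0.2\dot y\bigr).
\]
Hence $3<|U_2|\le\|U\|<9$, and $U_2$ has the sign of $-y$.

The thresholded input is therefore $3U/\|U\|$. It gives $|\dot x(t)|\le|\dot x(0)|e^{-t/15}$ and
\[
|\dot H|=3|\dot y|\Bigl(1-\frac{|U_2|}{\|U\|}\Bigr)\le 3|\dot y|\frac{|U_1|}{\|U\|}\le|\dot x| .
\]
Thus $x$ and $H$ each change by less than $1$, and the state never leaves the region. Since $\ddot y\sgn y\le-2$, the vehicle crosses $y=0$ at arbitrarily large times. At each crossing $|\dot y|>\sqrt2$.

Under $u=U$ we have $\ddot x=-0.2\dot x$, so $x$ changes by less than $1/3$. The quantity $\dot y^2/2+4|y|+y^2$ is nonincreasing and starts below $5$, so $|y|<1$. Hence $b\ge-\frac12$ for all time.
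\end{proof}

From now on the caps are finite. Suppose that all mutual distances are at least $\rho$. By comparing areas, at most $(1+2s/\rho)^2$ vehicles lie within distance $s$ of a given one. Hence $\sum_{j\neq i}f_{al}(\|p_{ij}\|)\le M_{al}$ for a constant $M_{al}$ independent of $N$, and all limit values of $F_i$ have norm at most
\begin{equation}\label{eq:kappa}
\kappa:=(1+2r_d/\rho)^2\kappa_I+\kappa_h+M_{al}\kappa_{al}.
\end{equation}
The caps can be chosen to give $\kappa$ any positive value.

Each vehicle also measures its \emph{local energy}
\[
E_i=V_h(p_i)+\sum_{j\ne i}\Bigl(V_I(p_{ij})+f_{al}(\|p_{ij}\|)\|v_{ij}\|^2\Bigr),
\]
which is a continuous function of the state. Below, $C$ denotes a constant that may depend on $N$, $\Omega$ and the parameters, and may change from line to line. Since $(G_I')^2\le2a_IG_I$, $(G_h')^2\le2a_hG_h$ and $f_{al}$ is bounded,
\begin{equation}\label{eq:local}
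\|F_i\|^2\le CE_i,\qquad V\le\sum_iE_i\le C\Phi .
\end{equation}

\subsection{Collision avoidance}

Write $u_i=-av_i+w_i$, and define the stopping point and the braking segment by
\[
q_i=p_i+v_i/a,\qquad S_i=[p_i,q_i].
\]
Then
\begin{equation}\label{eq:q}
\dot p_i=a(q_i-p_i),\qquad \dot q_i=w_i/a .
\end{equation}
With $w_i=0$ the vehicle runs along $S_i$ and tends to $q_i$. Let $d_{ij}$ be the distance between $S_i$ and $S_j$, and let $\Pi_i$ be the nearest-point projection onto $S_i$. Each vehicle fixes a finite manoeuvring radius
\begin{equation}\label{eq:Li}
L_i\ge\max\{L_0,\|p_i(0)\|,\|q_i(0)\|\}.
\end{equation}

\begin{defn}[Safety filter]
The \textbf{threats} to $Q_i$ are the following vectors:
\begin{enumerate}
\item $z-\Pi_iz$, for each $z\in\bigcup_{j\ne i}S_j$ with $\|z-\Pi_iz\|<\rho$ and $(z-p_i)\cdot v_i>0$;
\item $q_i$, if $\|q_i\|>\max\{L_i,\|p_i\|\}$.
\end{enumerate}
Let $K_i=\{w\in\R^2: g\cdot w\le0\text{ for every threat }g\text{ to }Q_i\}$. Given a command $c_i$, the vehicle applies
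\begin{equation}\label{eq:law}
u_i=-av_i+w_i,\qquad w_i=\operatorname{proj}_{K_i}(c_i).
\end{equation}
\end{defn}

The set $K_i$ is a closed convex cone containing $0$, so the filter is always feasible. Without threats, $w_i=c_i$. The feedback is discontinuous, and on the surfaces $d_{ij}=\rho$ and $\|q_i\|=L_i$ it acts through sliding motions. Only points ahead of the vehicle count as threats, and this is what makes the filter dissipative.

\begin{lem}\label{lem:passive}
The feedback \eqref{eq:law} satisfies $\|w_i\|\le\|c_i\|$ and $w_i\cdot v_i\le c_i\cdot v_i$ at every state.
\end{lem}

\begin{proof}
The first inequality holds because $0\in K_i$.

If $(z-p_i)\cdot v_i>0$, then $\Pi_iz\ne p_i$, and the optimality of $\Pi_iz$ gives $(z-\Pi_iz)\cdot v_i\ge0$. If $\|q_i\|>\|p_i\|$, then $q_i\cdot v_i=a\,q_i\cdot(q_i-p_i)>0$. So every threat has a nonnegative inner product with $v_i$, which means that $-v_i\in K_i$. Projection onto a closed convex cone satisfies $(c_i-w_i)\cdot w\le0$ for all $w\in K_i$. Take $w=-v_i$.
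\end{proof}

\begin{lem}\label{lem:invariant}
Along any solution of \eqref{eq:law} with locally bounded commands, $\min\{d_{ij},\rho\}$ is nondecreasing for all $i\ne j$, and $\|p_i\|,\|q_i\|\le L_i$ for all $i$.
\end{lem}

\begin{proof}
Put $z_i(s)=p_i+sv_i/a$ for $s\in[0,1]$. For fixed $s$, its time derivative is
\[
\dot z_i(s)=(1-s)v_i+sw_i/a .
\]
The function $d_{ij}^2=\min_{s,s'}\|z_j(s')-z_i(s)\|^2$ is locally Lipschitz in time. Consider a time at which $d_{ij}<\rho$, the function $d_{ij}^2$ is differentiable, and the differential inclusion holds. Choose a minimizer $(s,s')$, with $s=0$ if $v_i=0$ and $s'=0$ if $v_j=0$. Set $g=z_j(s')-z_i(s)$. By (F2),
\[
\frac12\frac{d}{dt}d_{ij}^2=g\cdot\dot z_j(s')-g\cdot\dot z_i(s).
\]

We claim that $g\cdot\dot z_i(s)\le0$. If $s<1$, minimality gives $g\cdot v_i\le0$. So $(1-s)g\cdot v_i\le0$ in all cases. If $s>0$, then $v_i\ne0$, and minimality gives $g\cdot v_i\ge0$. Therefore
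\[
(z_j(s')-p_i)\cdot v_i=g\cdot v_i+s\|v_i\|^2/a>0 ,
\]
and $g$ is a threat to $Q_i$. The inequalities that define a threat are strict. Hence the point $z_j(s')$ also produces a threat at all nearby states, and this threat depends continuously on the state. All limit values of $w_i$ thus satisfy $g\cdot w_i\le0$, and (F1) proves the claim.

By symmetry $g\cdot\dot z_j(s')\ge0$. So $d_{ij}^2$ has a nonnegative derivative at almost every time at which $d_{ij}<\rho$. This proves the first assertion.

Now let $m=\max\{\|p_i\|^2,\|q_i\|^2\}$, and consider a time of the same kind at which $m>L_i^2$. If $\|q_i\|>\|p_i\|$, then $q_i$ is a threat at all nearby states, so $\dot m=2q_i\cdot w_i/a\le0$. Otherwise (F2) gives $\dot m=2a\,p_i\cdot(q_i-p_i)\le0$. Since $m(0)\le L_i^2$, the second assertion follows.
\end{proof}

\subsection{Overall control logic}

Modes change at integer times, and we call each interval $[k,k+1]$ a \emph{period}. Fix a search rate $\lambda\ge0$.

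\medskip
\noindent\textbf{Algorithm 1.} Vehicle $Q_i$ applies \eqref{eq:law} in one of three modes.
\begin{enumerate}
\item \emph{Braking:} $c_i=0$. This is the initial mode. The vehicle passes to coverage mode at the first integer $k\ge0$ at which $d_{ij}\ge\rho$ for all $j\ne i$.
\item \emph{Coverage:} $c_i=F_i$. After a period $[k-1,k]$ in this mode, the vehicle passes to search mode with probability $\min\{\frac12,\lambda\int_{k-1}^kE_i\,dt\}$.
\item \emph{Search:} $c_i$ is a constant, drawn anew for each period from the uniform distribution on $\{\|c\|\le\kappa\}$. After each such period, the vehicle returns to coverage mode with probability $\frac12$.
\end{enumerate}
\medskip

For $\lambda=0$ the controller is deterministic. A vehicle needs its own state relative to the domain, its nearest boundary point and a common clock. It also needs the relative states of the vehicles that lie within distance $\max\{r_d,\rho+2\nu/a\}$ or within the range of $f_{al}$, where $\nu$ is the speed bound below. No messages, identities or goal positions are used.

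Because solutions may not be unique, we require that they do not anticipate the random draws. Precisely, there is a filtration $(\mathcal F_k)$ such that $\mathcal F_k$ determines the trajectory up to time $k$ and all draws before time $k$. Given $\mathcal F_k$, the draws at time $k$ are independent and have the stated laws. Such processes exist: over one period the solution set is nonempty and compact, and it has closed graph in the initial state and the search commands, so it admits a Borel selection. Our probabilistic statements hold for every such process.

We assume that the initial state has no imminent conflict:
\begin{equation}\label{eq:initial}
\|p_{ij}(0)+s\,v_{ij}(0)\|>\rho\qquad\text{for all }i\ne j\text{ and }0\le s\le1/a .
\end{equation}
This says that the time to collision of \cite[Prop.~III.9]{ccf}, computed with radius $\rho$, exceeds $1/a$ for every pair. Any safe configuration with a common velocity satisfies \eqref{eq:initial} when $\rho$ is close enough to $c_r$. We also fix a number
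\begin{equation}\label{eq:nu}
\nu\ge\max\{\kappa/a,\|v_1(0)\|,\dots,\|v_N(0)\|\}.
\end{equation}
Conditions \eqref{eq:Li}, \eqref{eq:initial} and \eqref{eq:nu} are in force for the rest of this section.

\begin{prop}\label{prop:safe}
For every outcome of the draws, every solution of Algorithm 1 exists for all $t\geq0$ and satisfies
\[
\|p_{ij}\|\ge\rho,\qquad \|p_i\|\le L_i,\qquad \|v_i\|\le\nu,\qquad \|u_i\|\le a\nu+\kappa .
\]
There is a nonrandom integer $k_0$ such that, from time $k_0$ on, no vehicle is in braking mode and $d_{ij}\ge\rho$ for all $i\ne j$.
\end{prop}

\begin{proof}
The commands are bounded, so solutions are global. If $d_{ij}(t)\ge\rho$, then $\|p_{ij}(t)\|\ge\rho$. If $d_{ij}(t)<\rho$, then Lemma~\ref{lem:invariant} shows that $d_{ij}<\rho$ on $[0,t]$. Both vehicles have then been braking since time $0$, so
\[
p_{ij}(t)=p_{ij}(0)+\frac{1-e^{-at}}{a}\,v_{ij}(0),
\]
and $\|p_{ij}(t)\|>\rho$ by \eqref{eq:initial}. In this case we also have
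\[
\rho>d_{ij}(t)\ge\|q_{ij}(0)\|-2\nu e^{-at}/a .
\]
Since $\|q_{ij}(0)\|>\rho$, this bounds $t$ and gives $k_0$.

Lemma~\ref{lem:passive}, \eqref{eq:kappa} and (F1) now give $\|w_i\|\le\kappa$. The equation $\dot v_i=-av_i+w_i$ yields the bounds on $v_i$ and $u_i$. The bound on $p_i$ is part of Lemma~\ref{lem:invariant}.
\end{proof}

\subsection{Asymptotic behaviour in coverage mode}

\begin{lem}\label{lem:energy}
While all vehicles are in coverage mode, $\dot\Phi\le-a\|v\|^2$ almost everywhere.
\end{lem}

\begin{proof}
We first show that, for almost every $t$,
\begin{equation}\label{eq:chain}
\frac d{dt}b(p_i(t))=\bar n\cdot v_i(t)\quad\text{for every limit value $\bar n$ of $n$ at $p_i(t)$}.
\end{equation}
Consider times at which the derivative exists. If $p_i(t)\notin\partial\Omega$, then $\bar n=(p_i-P)/b(p_i)$ for some nearest boundary point $P$. Apply (F2) to $|b(p_i(\cdot))|\le\|p_i(\cdot)-P\|$.

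Among the times with $p_i(t)\in\partial\Omega$, discard the isolated ones, and those at which $p_i$ passes through an exceptional boundary point with $v_i\ne0$. Only countably many times are discarded. At the remaining ones the left side of \eqref{eq:chain} is zero. At an exceptional point $v_i=0$. At any other boundary point $v_i$ is tangent to $\partial\Omega$, whereas $\bar n$ is zero or normal to $\partial\Omega$. This proves \eqref{eq:chain}.

Let $\bar w$ be a limit value of the feedback $w$ at the current state. Along a subsequence of the states defining $\bar w$, the force $F$ converges to some $\bar F$. It has the form \eqref{eq:F}, with limit values in place of the $n(p_i)$. By Lemma~\ref{lem:passive} and \eqref{eq:chain},
\[
\bar w\cdot v\le\bar F\cdot v=-\dot V-\sum_{i<j}f_{al}(\|p_{ij}\|)\sat_{\kappa_{al}}(v_{ij})\cdot v_{ij}\le-\dot V .
\]
By (F1), $w\cdot v\le-\dot V$ along the solution. Finally, $\dot\Phi=-a\|v\|^2+w\cdot v+\dot V$.
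\end{proof}

\begin{prop}\label{prop:flock}
If $\lambda=0$, then $v(t)\to0$. Moreover, let $\bar p$ be a limit point of $p(t)$, and suppose that $\|\bar p_i\|<L_i$ and $\|\bar p_{ij}\|>\rho$ for some $i$ and all $j\ne i$. Then $Q_i$ is in force balance: $0$ belongs to the convex hull of the limit values of $F_i$ at $(\bar p,0)$.
\end{prop}

\begin{proof}
After time $k_0$ all vehicles are in coverage mode, so $\int^\infty\|v\|^2dt<\infty$ by Lemma~\ref{lem:energy}. Since $\dot v$ is bounded, $v\to0$.

Let $p(t_m)\to\bar p$ with $t_m\to\infty$. The state tends to $(\bar p,0)$ uniformly on $[t_m,t_m+1]$, and near $(\bar p,0)$ there are no threats to $Q_i$. By upper semicontinuity, the distance from $\int_{t_m}^{t_m+1}w_i\,dt$ to the stated convex hull tends to zero. The integral itself tends to zero, because $w_i=\dot v_i+av_i$.
\end{proof}

We next study the motion near a subcover. Choose $\varepsilon_0\in(0,1]$ so small that $\Phi\le\varepsilon_0$ implies the following: no cap is reached, $b(p_i)\le-r_d/4$, $d_{ij}>\rho$, and each $q_i$ lies in the interior of $\Omega$. At and near such states there are no threats, so \emph{coverage mode coincides with the nominal law}.

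The proof of part (b) below adapts the \L ojasiewicz method for damped second order systems \cite{haraux}. We average over a period instead of differentiating the force, which may be discontinuous.

\begin{prop}\label{prop:trap}
Suppose that all vehicles are in coverage mode on $[k,k']$, where $k<k'$ are integers.
\begin{enumerate}
\item[(a)] Let $p^*$ be an $r$-subcover with $r>r_d$. If the state at time $k$ is close enough to $(p^*,0)$, then $\int_k^{k'}(\Phi+\|v\|)\,dt\le C\|v(k)\|$.
\item[(b)] Let $\Omega$ be semialgebraic and $r_d\le r_*$. There is $\vartheta\in[\frac12,1)$ such that, if $\Phi(k)$ is small enough, then $\int_k^{k'}(\Phi+\|v\|)\,dt\le C\Phi(k)^{1-\vartheta}$.
\end{enumerate}
The constants and thresholds do not depend on $k$, $k'$ or the solution.
\end{prop}

\begin{proof}
(a) The potential $V$ vanishes on a ball about $p^*$. While $p$ is in this ball, Lemma~\ref{lem:energy} gives $\|v(t)\|\le\|v(k)\|e^{-a(t-k)}$. The total displacement is then at most $\|v(k)\|/a$. So $p$ does not leave the ball, and the estimate follows.

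(b) Let $\Phi(k)\le\varepsilon_0$, where $\varepsilon_0$ is decreased so that \eqref{eq:loj} holds on $\{V\le\varepsilon_0\}$. On $[k,k']$ we have
\begin{equation}\label{eq:nominal}
\dot v=-M(t)v-\zeta(t).
\end{equation}
Here $M$ is the bounded matrix of damping and alignment coefficients. The vector $-\zeta(t)$ is a convex combination of potential forces, each computed from some choice of nearest boundary points.

For $x\ne0$ and any $y$, the arithmetic-geometric mean inequality gives
\[
\|y\|\le\|x\|+\frac{x}{\|x\|}\cdot(y-x)+\frac{\|y-x\|^2}{2\|x\|}.
\]
Given $z\in\R^{2N}$, apply this with $(x,y)=(p_{ij},z_{ij})$, where $\|p_{ij}\|\ge\rho$. Apply it also with $(x,y)=(p_i-P,z_i-P)$, where $P$ is a boundary point nearest to $p_i$. Here $\|p_i-P\|=-b(p_i)\ge r_d/4$ and $b(z_i)\ge-\|z_i-P\|$. Since $G_I$ and $G_h$ are convex with bounded nonnegative derivatives, we obtain
\begin{equation}\label{eq:semiconvex}
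V(p(t))\le V(z)+\zeta(t)\cdot(p(t)-z)+C\|p(t)-z\|^2\qquad\text{for all }z\in\R^{2N}.
\end{equation}

Fix a period $[l,l+1]\subseteq[k,k']$, and write $\Phi_l=\Phi(l)$ and $D_l=\Phi_l-\Phi_{l+1}$. On this period Lemma~\ref{lem:energy} gives
\[
\int_l^{l+1}\|v\|^2dt\le D_l/a,\qquad \|p(t)-p(l)\|^2\le D_l/a,\qquad \Phi_l\le\Phi(t)+D_l .
\]
Let $\chi(t)=6(t-l)(l+1-t)$, which has integral $1$ over the period. By \eqref{eq:nominal} and integration by parts,
\[
\int_l^{l+1}\chi\,\zeta\cdot(p-z)\,dt=\int_l^{l+1}\bigl[(\dot\chi v-\chi Mv)\cdot(p-z)+\chi\|v\|^2\bigr]dt\le C\bigl(D_l+\|p(l)-z\|^2\bigr).
\]
Averaging $\Phi_l\le\Phi(t)+D_l$ against $\chi$ and using \eqref{eq:semiconvex}, we find a constant $C_1>0$ with
\begin{equation}\label{eq:average}
\Phi_l\le V(z)+C_1\|p(l)-z\|^2+C_1D_l\qquad\text{for all }z .
\end{equation}

Now let $z$ minimize $V(z)+2C_1\|p(l)-z\|^2$. The minimum is at most $V(p(l))\le\Phi_l$. So $V(z)\le\varepsilon_0$, and \eqref{eq:average} gives $\|p(l)-z\|^2\le D_l$. The vector $4C_1(p(l)-z)$ is a Fr\'echet subgradient of $V$ at $z$. Hence \eqref{eq:loj} gives $V(z)\le CD_l^{1/(2\vartheta)}$. Since $D_l\le1$ and $2\vartheta\ge1$, substitution in \eqref{eq:average} yields
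\[
D_l\ge c\,\Phi_l^{2\vartheta}
\]
for a constant $c>0$.

If $\Phi_l=0$, the vehicles stay at rest and there is nothing more to estimate. Otherwise concavity gives $\Phi_l^\alpha-\Phi_{l+1}^\alpha\ge\alpha\Phi_l^{\alpha-1}D_l$ for $0<\alpha\le1$. The choices $\alpha=2-2\vartheta$ and $\alpha=1-\vartheta$ lead to
\[
\Phi_l\le C\bigl(\Phi_l^{2-2\vartheta}-\Phi_{l+1}^{2-2\vartheta}\bigr),\qquad
\sqrt{D_l}\le C\bigl(\Phi_l^{1-\vartheta}-\Phi_{l+1}^{1-\vartheta}\bigr).
\]
The integral of $\Phi+\|v\|$ over the period is at most $\Phi_l+\sqrt{D_l/a}$. Summing over $l$ finishes the proof.
\end{proof}

\begin{rmk}\label{rem:stable}
By (b), in a semialgebraic domain every $r_d$-subcover at rest is Lyapunov stable for the nominal law, and every isolated one is asymptotically stable. For such domains this removes the smoothness hypothesis of \cite[Props.~III.6 and IV.4]{ccf}. That hypothesis fails for the square grid in a square, because a corner vehicle has two nearest boundary points.
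\end{rmk}

\subsection{Global convergence with search}

Throughout this subsection we assume
\begin{equation}\label{eq:room}
L_0\ge2N\rho .
\end{equation}
After time $k_0$, the vector of stopping points lies in the compact set
\[
X=\{q:\ \|q_{ij}\|\ge\rho\text{ for all }i\ne j,\ \ \|q_i\|\le L_i\text{ for all }i\}.
\]
Let $X^\circ$ be the open set on which all these inequalities are strict. We first describe motions in $X$ that the filter does not obstruct.

\begin{defn}[Free move]
A segment $\{q+sh:0\le s\le1\}\subseteq X$ is a \textbf{free move} if the following holds at each of its points $q'$, for each $i$ with $h_i\ne0$:
\begin{enumerate}
\item $h_i\cdot(q_j'-q_i')<0$ for every $j$ with $\|q'_{ij}\|=\rho$;
\item $h_i\cdot q_i'<0$ if $\|q_i'\|=L_i$.
\end{enumerate}
A \textbf{free path} is a finite, possibly empty, concatenation of free moves.
\end{defn}

Every polygonal path in $X^\circ$ is free. In the next proof, Step 2 follows the idea behind the study of hard disc configuration spaces in \cite{bbk}, and Step 3 is the assignment argument of \cite{turpin}.

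\begin{lem}\label{lem:path}
Let $p^*$ satisfy $\|p^*_{ij}\|>\rho$ for all $i\ne j$ and $\|p_i^*\|<L_0$ for all $i$. From every $q\in X$ there is a free path to a relabelling of $p^*$. The same holds for any nonempty subgroup of the vehicles, with the others removed.
\end{lem}

\begin{proof}
Condition \eqref{eq:room} is inherited by subgroups, so it suffices to treat the whole group. Write $\sep(q)=\min_{i\ne j}\|q_{ij}\|$, with $\sep=\infty$ for a single vehicle.

\emph{Step 1: opening contacts.} Let $q\in X$ and $\rho\le\sigma\le\min\{2\rho,\sep(q)\}$. We construct an arbitrarily short free path from $q$ to a point of $X^\circ$ with $\sep>\sigma$.

Join $i$ and $j$ by an edge when $\|q_{ij}\|=\sigma$. A connected component of this graph occupies a set of diameter at most $2(N-1)\rho<L_0$. If it contains a vehicle $l$ with $\|q_l\|=L_l$, then $q_i\cdot q_l>0$ for all its members $i$. For each component we can therefore choose a unit vector $e$ such that the numbers $e\cdot q_i$ are distinct, and negative for all members with $\|q_i\|=L_i$.

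Rank the members $1,2,\dots$ by increasing $e\cdot q_i$. Move them one at a time, highest rank first, displacing the member of rank $m$ by $m\epsilon e$. For an edge in which $j$ has the higher rank, the vector $q_{ji}$ becomes $q_{ji}+\tau e$, where $\tau>0$ as soon as $j$ has started to move. Since $q_{ji}\cdot e>0$, the distance then exceeds $\sigma$, and the first condition for a free move holds when $j$ starts. For small $\epsilon$, all other distances stay above $\sigma$. Vehicles on their bounding circles move strictly inward, and the others stay inside theirs. This gives the required path.

\emph{Step 2: spreading out.} Every connected component $\mathcal U$ of $X^\circ$ contains a point with $\sep>2\rho$. This is clear for one vehicle. Otherwise let $\hat q$ maximize $\sep$ on the closure of $\mathcal U$, with value $\sigma>\rho$. The pair constraints are slack at $\hat q$, so the intersection of $X^\circ$ with a small ball about $\hat q$ is convex. It meets $\mathcal U$, and hence lies in $\mathcal U$. If $\sigma\le2\rho$, Step 1 gives a point of this intersection with $\sep>\sigma$, a contradiction. So $\sigma>2\rho$, and the claim follows by continuity.

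Components of an open set are polygonally connected. Step 1 with $\sigma=\rho$, followed by the claim, therefore gives a free path from $q$ to some $q'\in X^\circ$ with $\sep(q')>2\rho$. The claim also holds with all radii equal to $L_0$. It joins $p^*$ to some $q''$ with $\sep(q'')>2\rho$, by a polygonal path all of whose relabellings lie in $X^\circ$.

\emph{Step 3: matching.} Relabel $q''$ and its path so that $\sum_i\|q_i'-q_i''\|^2$ is minimal. Comparison with the exchange of two labels gives $q'_{ij}\cdot q''_{ij}\ge0$. Hence, for $0\le s\le1$,
\[
\|(1-s)q'_{ij}+sq''_{ij}\|^2\ge4\rho^2\bigl((1-s)^2+s^2\bigr)\ge2\rho^2 .
\]
So the segment from $q'$ to $q''$ lies in $X^\circ$. Follow it, and then follow the path from $q''$ back to the relabelled $p^*$.
\end{proof}

Only the searching vehicles can be steered by the random draws. The next lemma shows that they can always disturb another vehicle.

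\begin{lem}\label{lem:recruit}
Let $A$ be a nonempty proper subset of $\{1,\dots,N\}$ and let $q^0\in X$. There is a free path from $q^0$ that moves only vehicles in $A$ and ends at a point $q^1$ with $E_j(q^1,0)>0$ for some $j\notin A$.
\end{lem}

\begin{proof}
If $q^0$ already has this property, take the empty path. Otherwise every vehicle outside $A$ lies in the interior of $\Omega$, at distance at least $r_d$ from all other vehicles. Fix $l\notin A$. Starting at $q_l^0$, place $|A|$ points at spacing $2\rho$ along a ray through the origin. By \eqref{eq:room} they all have norm less than $L_0$.

Apply Lemma~\ref{lem:path} to the subgroup $A$ with this target. Stop at the first point where a vehicle of $A$ is at distance $(\rho+r_d)/2$ from some vehicle $j\notin A$. Such a point exists, because the complete path puts a vehicle of $A$ at $q_l^0$. The truncated path is free for the whole group, and $E_j>0$ at its end.
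\end{proof}

Free paths can be followed by the second order dynamics, with some tolerance in the commands.

\begin{lem}\label{lem:track}
Consider a free path from $q^0$ to $q^1$ that moves only vehicles in $A$, and let $\delta>0$. There are an integer $T\ge1$, a tolerance $\eta\in(0,\kappa/2)$, and planned commands of norm at most $\kappa/2$ for the vehicles of $A$ in $T$ consecutive periods, with the following property. Suppose that $\|q(k)-q^0\|<\eta$, and that in each period of $[k,k+T]$:
\begin{enumerate}
\item every $i\in A$ searches, with a command within $\eta$ of the planned one;
\item every $j\notin A$ is in coverage mode, and $\int E_j\,dt<\eta$ over the period.
\end{enumerate}
Then $(p,v)$ stays within $\delta$ of $(q^1,0)$ during the last period.
\end{lem}

\begin{proof}
We first claim that there is $\gamma>0$ with the following property. Let $q'$ lie on one of the moves, with increment $h$, and let the state be at distance less than $\gamma$ from $(q',0)$. Then
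\begin{equation}\label{eq:behind}
g\cdot h_i\le-\gamma\|g\|\quad\text{for every $i$ with $h_i\ne0$ and every threat $g$ to $Q_i$}.
\end{equation}
If not, take violations with $\gamma\to0$. Pass to a subsequence with a fixed move, a fixed $i$ and a fixed source of the threat, along which the states converge to some $(q',0)$ on that move. The braking segments shrink to points. So the threats converge either to $q_j'-q_i'$ with $\|q'_{ij}\|=\rho$, or to $q_i'$ with $\|q_i'\|=L_i$. The limit has a nonnegative inner product with $h_i$, which is impossible for a free move.

Let $m$ be a large integer. Plan the command $\bar c=0$ for $m$ periods. Then, for each move $h$ in turn, plan $\bar c=ah/m$ for $m$ periods. Let $T$ be the total number of periods. Let $\bar q$ solve $\dot{\bar q}=\bar c/a$ with $\bar q(k)=q^0$, so that $\bar q$ traces the given path. Take $\eta<\min\{1,\kappa/2,a\gamma/m\}$. The constants below may depend on the path, but not on $m$ or $\eta$.

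By Lemma~\ref{lem:passive} and \eqref{eq:local}, the integral of $\|w_i\|$ over a period is at most $C(1/m+\sqrt\eta)$ for every vehicle. If $\bar c_i=0$ in that period, which includes all $i\notin A$, it is at most $C\sqrt\eta$. Since $\dot v=-av+w$ and $\|v_i(k)\|\le\nu$,
\[
\|v(t)\|\le C\bigl(e^{-am}+1/m+\sqrt\eta\bigr)\qquad\text{for }k+m-1\le t\le k+T .
\]

Suppose that $\bar c_i\ne0$ and that the state is at distance less than $\gamma$ from $(\bar q(t),0)$. By \eqref{eq:behind}, every threat to $Q_i$ satisfies $g\cdot c_i\le(\eta-a\gamma/m)\|g\|\le0$. The same holds at nearby states, so $w_i=c_i$.

Let $t_1$ be the first time in $[k+m,k+T]$ at which the distance from the state to $(\bar q,0)$ is at least $\gamma$, or $t_1=k+T$ if there is none. By \eqref{eq:q}, $\|q-\bar q\|\le CT\sqrt\eta$ on $[k,t_1]$. Since $p=q-v/a$,
\[
\|(p,v)-(\bar q,0)\|\le C\bigl(e^{-am}+1/m+T\sqrt\eta\bigr)\qquad\text{on }[k+m-1,t_1].
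\]
Choose first $m$ and then $\eta$ so that the right side is less than $\frac12\min\{\gamma,\delta\}$. Then $t_1=k+T$. For large $m$ the planned commands have norm at most $\kappa/2$, and $\|\bar q-q^1\|<\delta/2$ in the last period. This proves the lemma.
\end{proof}

\begin{prop}\label{prop:global}
Let $\lambda>0$ and assume \eqref{eq:room}. Suppose that $r_d<r_*$, or that $r_d=r_*$ and $\Omega$ is semialgebraic. Then the number of periods in which some vehicle searches has an exponentially decaying tail. Almost surely, $\Phi(t)=o(1/t)$ and the control equals the nominal law after a finite time. If $\Omega$ is semialgebraic, then $p(t)$ converges almost surely to an $r_d$-subcover.
\end{prop}

\begin{proof}
\emph{Step 1: a neighbourhood in which the search may end.} Fix an $r_*$-subcover $p^*$. Suppose that at an integer time $k$ the state is within $\delta_*$ of a relabelling of $(p^*,0)$, and that all vehicles are in coverage mode on $[k,k+1]$. Let $\tau>k$ be the next time at which a vehicle starts to search. Conditionally on this situation, the switching rule and \eqref{eq:local} give
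\[
\mathbb P(\tau<\infty)\le\mathbb E\sum_{l>k}\mathbf 1_{\{\tau\ge l\}}\,\lambda\sum_i\int_{l-1}^lE_i\,dt\le C\lambda\,\mathbb E\int_k^\tau\Phi\,dt .
\]
By Proposition~\ref{prop:trap}, we can fix $\delta_*>0$ so that the right side is at most $\frac12$.

\emph{Step 2: finitely many plans.} To each nonempty $A$ and each $q^0\in X$ we attach a plan from Lemma~\ref{lem:track}. If $A$ contains all vehicles, use the path of Lemma~\ref{lem:path} and $\delta=\delta_*$.

Otherwise use the path of Lemma~\ref{lem:recruit} and the index $j\notin A$ that it provides. Choose $\delta$ so that $E_j\ge\frac12E_j(q^1,0)$ within distance $\delta$ of $(q^1,0)$, and decrease $\eta$ below $\frac12E_j(q^1,0)$. The conclusion of Lemma~\ref{lem:track} then contradicts its hypothesis on $\int E_j\,dt$ in the last period. Consequently, if the starting point, modes and commands are as in that lemma, some vehicle outside $A$ must accumulate local energy at least $\eta$ in one of the $T$ periods.

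For each $A$, finitely many of the balls $\|q-q^0\|<\eta$ cover $X$. Keep the corresponding plans. Let $T_0$ be their largest duration and $\eta_0$ their smallest tolerance.

\emph{Step 3: a uniform chance of success.} Let $k>k_0$, and suppose that the set $A$ of vehicles that searched during $[k-1,k]$ is nonempty. We describe a favourable sequence of draws. Select a plan for $A$ whose ball contains $q(k)$. In each period, require that exactly the vehicles in $A$ search, with commands within the tolerance $\eta$ of the plan. As soon as some $j\notin A$ completes a period with $\int E_j\,dt\ge\eta$, add one such $j$ to $A$ and select a new plan at the current value of $q$.

At each integer time, a member of $A$ has either just searched or just accumulated local energy at least $\eta_0$. It therefore searches in the next period with probability at least $\min\{\frac12,\lambda\eta_0\}$. Its command falls in the required disc with probability at least $\eta_0^2/\kappa^2$. Every other vehicle stays in coverage mode with probability at least $\frac12$. The requirement for each period is determined by the past, and it is met with conditional probability at least
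\[
\mu_0=\bigl(\min\{\tfrac12,\lambda\eta_0\}\,\eta_0^2/\kappa^2\bigr)^N .
\]

If the requirements are met, then by Step 2 the set $A$ grows at least once every $T_0$ periods until it contains all vehicles. The final plan then brings the state within $\delta_*$ of a relabelling of $(p^*,0)$. All this takes at most $NT_0$ periods. All vehicles next return to coverage mode with probability $2^{-N}$, and Step 1 applies. Hence, on the event that some vehicle searched during $[k-1,k]$,
\begin{equation}\label{eq:success}
\mathbb P(\text{no vehicle searches after time }k+NT_0\mid\mathcal F_k)\ge\mu:=2^{-N-1}\mu_0^{NT_0}.
\end{equation}

Let $\sigma_1$ be the first integer $k>k_0$ that ends a period with a search. Let $\sigma_{m+1}$ be the first such integer greater than $\sigma_m+NT_0$. These are stopping times, and \eqref{eq:success} gives $\mathbb P(\sigma_{m+1}<\infty)\le(1-\mu)^m$. The number of periods with a search is at most $k_0+(NT_0+1)\,\#\{m:\sigma_m<\infty\}$. This proves the tail bound.

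\emph{Step 4: the search ends only near subcovers.} Almost surely, all vehicles are eventually in coverage mode for good. Apply the conditional Borel--Cantelli lemma to the events that $Q_i$ passes from coverage to search at time $k$. It shows that, almost surely,
\[
\sum_k\min\Bigl\{\frac12,\lambda\int_{k-1}^kE_i\,dt\Bigr\}<\infty .
\]
So each $E_i$ is integrable in time, and by \eqref{eq:local} so is $V$. By Lemma~\ref{lem:energy}, $\|v\|^2$ is integrable and $\Phi$ is eventually nonincreasing. For large $t$, therefore,
\[
t\,\Phi(t)\le2\int_{t/2}^t\Phi\,ds\longrightarrow0 .
\]
In particular $\Phi\le\varepsilon_0$ eventually, and from then on the control is nominal. If $\Omega$ is semialgebraic, Proposition~\ref{prop:trap}(b) gives $\int^\infty\|v\|\,dt<\infty$. So $p(t)$ converges, and $V$ vanishes at the limit.
\end{proof}

The plans appear only in the proof. The vehicles never compute them, and they do not know $p^*$.

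\section{Coverage of a Moving Domain}
\label{sec:moving}

\subsection{Problem formulation}

Let $\Omega_t=p_d(t)+R(t)\Omega$, where $R(t)$ is a rotation. Write $v_d=\dot p_d$ and $\dot R=\omega RJ$, where $J$ is the rotation by $\pi/2$. We assume that $v_d$ and $\omega$ are locally Lipschitz, and that the vehicles know the current values of $p_d,v_d,\dot v_d,R,\omega$ and $\dot\omega$. The future motion need not be known.

\begin{defn}[Flocking with a rigidly moving target]
The group \textbf{flocks} with $\Omega_t$ if, for every $i$,
\[
\sup_{t\ge0}\|p_i-p_d\|<\infty\qquad\text{and}\qquad\lim_{t\to\infty}\|v_i-v_d-\omega J(p_i-p_d)\|=0 .
\]
\end{defn}

Each vehicle thus acquires the velocity that the moving frame has at its location. For constant $v_d$ and $\omega=0$, this is \cite[Def.~IV.1]{ccf}.

\subsection{Coverage controller in the moving frame}

Set $\tilde p_i=R^{\top}(p_i-p_d)$ and $\tilde v_i=\dot{\tilde p}_i$. Let $\tilde u_i$ be the output of Algorithm 1 for the states $(\tilde p,\tilde v)$ and the fixed domain $\Omega$. Differentiation gives
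\begin{equation}\label{eq:vphys}
v_i=v_d+R(\tilde v_i+\omega J\tilde p_i).
\end{equation}
A second differentiation shows that the input
\begin{equation}\label{eq:uphys}
u_i=\dot v_d+R\bigl(\tilde u_i+2\omega J\tilde v_i+\dot\omega J\tilde p_i-\omega^2\tilde p_i\bigr)
\end{equation}
produces $\dot{\tilde v}_i=\tilde u_i$. With $L=\max_iL_i$, we require that for almost every $t$
\begin{equation}\label{eq:margins}
\begin{aligned}
\|v_d\|+|\omega|L+\nu&\le v_{max},\\
\|\dot v_d\|+(|\dot\omega|+\omega^2)L+(a+2|\omega|)\nu+\kappa&\le u_{max}.
\end{aligned}
\end{equation}

\subsection{Asymptotic behaviour}

\begin{thm}[Safe flocking and coverage with the moving target]\label{thm:main}
Let $\Omega\subseteq\{\|x\|\le L_0\}$ be nonempty and compact with piecewise $C^1$ boundary, and let $c_r<\rho<r_d$. Consider $N$ double integrators with the control \eqref{eq:uphys}, any positive gains, and $\kappa$ given by \eqref{eq:kappa}. Assume that the initial relative state $(\tilde p(0),\tilde v(0))$ satisfies \eqref{eq:Li}, \eqref{eq:initial} and \eqref{eq:nu}, and that the margins \eqref{eq:margins} hold.
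\begin{enumerate}
\item[(i)] For every $\lambda\ge0$ and every outcome of the draws, every solution satisfies $\|p_{ij}\|\ge\rho>c_r$ and $\|v_i\|\le v_{max}$ at all times, and $\|u_i\|\le u_{max}$ at almost all times.
\item[(ii)] If $\lambda=0$, every solution flocks with $\Omega_t$. The limit points of $\tilde p(t)$ have the force balance property of Proposition~\ref{prop:flock}.
\item[(iii)] Let $\lambda>0$ and $L_0\ge2N\rho$. Suppose that $r_d<r_*$, or that $r_d=r_*$ and $\Omega$ is semialgebraic. Then, almost surely, the group flocks with $\Omega_t$, the distance from $\tilde p(t)$ to the set of $r_d$-subcovers tends to zero, and
\[
\Phi(\tilde p(t),\tilde v(t))=o(1/t).
\]
Almost surely the search, the caps and the filter are all inactive after a finite time. If $\Omega$ is semialgebraic, $\tilde p(t)$ converges almost surely to a single $r_d$-subcover.
\end{enumerate}
\end{thm}

\begin{proof}
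The relative state solves the closed loop of Section~\ref{sec:static}, and $\|p_{ij}\|=\|\tilde p_{ij}\|$. Proposition~\ref{prop:safe} gives the separation, together with $\|\tilde p_i\|\le L$, $\|\tilde v_i\|\le\nu$ and $\|\tilde u_i\|\le a\nu+\kappa$. Inserting these bounds in \eqref{eq:vphys} and \eqref{eq:uphys} and using \eqref{eq:margins} proves (i).

We have $\|p_i-p_d\|\le L$, and $\|v_i-v_d-\omega J(p_i-p_d)\|=\|\tilde v_i\|$ by \eqref{eq:vphys}. So flocking is equivalent to $\tilde v\to0$, and (ii) follows from Proposition~\ref{prop:flock}.

Part (iii) follows from Proposition~\ref{prop:global}. Indeed, $V$ has compact sublevel sets, so $V(\tilde p)\to0$ forces $\tilde p$ to approach $\{V=0\}$.
\end{proof}

\begin{rmk}[Recovering the flocking theorem of \cite{ccf}]
Take $\rho=\lambda=0$, and let the caps and the radii $L_i$ be infinite. There are then no threats, braking mode is skipped, and $\tilde u$ is the nominal law. Lemma~\ref{lem:energy} remains valid. The only new case is $\tilde p_{ij}=0$; at almost every such time $\tilde v_{ij}=0$, so this pair contributes neither to the power nor to $\dot V$. The lemma bounds the relative state, and hence $\dot{\tilde v}$, and it makes $\|\tilde v\|^2$ integrable. Flocking follows from every initial state. For constant $v_d$ and $R=I$, this is \cite[Thm.~IV.2]{ccf}, with a piecewise $C^1$ boundary in place of smooth dynamics.
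\end{rmk}

\begin{rmk}[Size of the margins]
For a translating domain, \eqref{eq:margins} involves neither $N$ nor $L$. The simulations of \cite{ccf} with double integrators and a translating domain use $\|v_d\|=1$, $a=0.2$, $v_{max}=10$ and $u_{max}=3$. These values allow $\nu=9$ and $\kappa=1.2$ for every $N$. The horizon $1/a=5$ in \eqref{eq:initial} equals the conflict horizon used there.

More generally, any translation with $\sup\|v_d\|<v_{max}$ and $\sup\|\dot v_d\|<u_{max}$ is admissible when $\kappa$ and the initial relative speeds are small. This is close to necessary. Under \eqref{eq:dyn}, flocking forces $\limsup_{t\to\infty}\|v_d(t)\|\le v_{max}$ and $\limsup_{t\to\infty}\|v_d(t+s)-v_d(t)\|\le s\,u_{max}$ for every $s>0$.
\end{rmk}

\begin{rmk}[Covers of maximal radius]
No controller can reach an $r_d$-subcover if $r_d>r_*$, so for semialgebraic domains the upper limit on $r_d$ in (iii) is optimal. Suppose that an $r$-cover with $N$ vehicles exists for some $r>\rho$. Then $r\le r_*$, and no $r_*$-subcover has more than $N$ vehicles, since it would also be an $r$-subcover. With $r_d=r_*$, the limit in (iii) is therefore a cover of the largest possible radius. It is stable in the sense of Remark~\ref{rem:stable}. Under the hypotheses of (iii), and with $r_*$ supplied as a parameter, this is the outcome requested in the safe-domain-coverage problem of \cite{ccf}.
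\end{rmk}

\section{Planar Fixed-Wing Aircraft}
\label{sec:wing}

\subsection{Problem formulation}

The second vehicle model of \cite{ccf} has a heading $\theta_i$ and a speed $s_i$, with
\[
\dot p_i=s_i(\cos\theta_i,\sin\theta_i),\qquad \dot\theta_i=u_{i,\theta},\qquad \dot s_i=u_{i,s}.
\]
Its constraints are
\begin{equation}\label{eq:wing}
0<s_{min}\le s_i\le s_{max},\qquad |u_{i,\theta}|\le u_{\theta,max},\qquad |u_{i,s}|\le u_{s,max}.
\end{equation}
An aircraft cannot stop. This does not prevent the use of Algorithm 1, in which braking means matching the motion of the domain.

\subsection{Coverage controller and safety controller}

As in \cite{ccf}, we convert the Cartesian acceleration \eqref{eq:uphys} into aircraft inputs:
\begin{equation}\label{eq:convert}
u_{i,s}=\frac{u_i\cdot v_i}{s_i},\qquad u_{i,\theta}=\frac{u_i\cdot Jv_i}{s_i^2},\qquad\text{where }v_i=\dot p_i .
\end{equation}

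\begin{prop}
Assume the hypotheses of Theorem~\ref{thm:main} with $v_{max}=s_{max}$ and $u_{max}=\min\{u_{s,max},\,s_{min}u_{\theta,max}\}$. Assume also that $\|v_d\|-|\omega|L-\nu\ge s_{min}$ at all times. Then the aircraft controlled by \eqref{eq:convert} satisfy \eqref{eq:wing}, and parts (i)--(iii) of the theorem hold for them.
\end{prop}

\begin{proof}
While all speeds are positive, \eqref{eq:convert} is equivalent to $\dot v_i=u_i$, so the aircraft follow a double integrator solution. By \eqref{eq:vphys} and Proposition~\ref{prop:safe}, $s_i\ge\|v_d\|-|\omega|L-\nu\ge s_{min}$. The equivalence therefore holds for all time. Finally, $s_i\le v_{max}$, $|u_{i,s}|\le u_{max}$ and $|u_{i,\theta}|\le u_{max}/s_{min}$.
\end{proof}

\section{Conclusion}

\subsection{Summary of results}

We extended the flocking theorem of \cite{ccf} to bounded inputs and to rigidly moving domains with piecewise $C^1$ boundary, with collision avoidance for the whole group. The hypotheses are the absence of an imminent initial conflict and the margins \eqref{eq:margins}. With a locally triggered search and a manoeuvring radius of at least $2N\rho$, the vehicles almost surely approach the $r_d$-subcovers for every $r_d\in(\rho,r_*)$. For semialgebraic domains they converge to one, also when $r_d=r_*$. The same holds for fixed-wing aircraft when the domain moves fast enough to keep them above their minimum speed.

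\subsection{Future work}

The probability $\mu$ in \eqref{eq:success} comes from a compactness argument, and we have no useful lower bound for it in terms of $N$. A polynomial bound on the search time at low density would be valuable. We prove no convergence for the randomized controller when $r_d>r_*$, which motivates estimating $r_*$ online. Other open cases are $r_d=r_*$ in general piecewise $C^1$ domains, sampled and noisy implementations of the filter, and aircraft that must circle over a slow domain.

\end{document}
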